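# Approximation Schemes for Grasping and Fixturing with No Extra Contacts

Claude

*Autonomous unpublished manuscript*

**Abstract** A grasp or fixture is rated by the radius of the largest ball of wrenches about the origin that it resists. We consider choosing $k$ of $N$ candidate contacts to maximize this radius, for the convex hull metric $Q_1$ and the Minkowski sum metric $Q_\infty$, in a wrench space of fixed dimension $d$. The guarantee of Schulman, Goldberg and Abbeel for this problem multiplies the number of contacts by a logarithmic factor. We obtain a $1-\varepsilon$ fraction of the optimal quality with exactly $k$ contacts, for both metrics. For polyhedral contact models, the running time is $2^{O(\varepsilon^{-(d-1)/2}\log(1/\varepsilon))}$ times a polynomial in the input length. For arbitrary convex contact models with a bounded condition number, it is the same factor times $Nk$. For frictionless $Q_1$ with $d\ge3$, we lower $(d-1)/2$ to $(d-2)/2$. Under the Exponential Time Hypothesis, both exponents are optimal for the underlying geometric problems.

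## 1 Introduction

A hand has a fixed number of fingers, and a fixture has a fixed supply of locators and clamps. A planner must place these contacts so that the object withstands the largest possible disturbance. We use the two standard measures of quality [11, 7]:

- $Q_1$: the radius of the largest ball of wrenches resisted when the total contact effort is bounded.
- $Q_\infty$: the same radius when the effort at each contact is bounded.

Schulman, Goldberg and Abbeel [18] showed that both measures are minima of submodular functions, and applied the SATURATE algorithm [13]. Its running time is proportional to $Nk$. Up to discretization and rounding errors, it matches the best $k$-contact grasp by using $\alpha k$ contacts, where $\alpha$ is logarithmic in the total scaled score of a contact over all sampled directions. This guarantee does not compare a $k$-contact output with the best $k$-contact grasp.

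We remove the factor $\alpha$ and determine how much this costs. Throughout, $d$ is fixed and all algorithms are deterministic. Our contributions are as follows:

- A $(1-\varepsilon)$-approximation with exactly $k$ contacts, for both metrics, with or without friction (Theorem 1). Its dependence on $\varepsilon$ is $2^{O(\varepsilon^{-(d-1)/2}\log(1/\varepsilon))}$. For polyhedral contacts the remaining factor is polynomial, however close the grasp is to losing force closure. For general convex contacts it is $Nk$ times a polynomial in a condition number.
- A faster scheme for frictionless $Q_1$ in dimension $d\ge3$, with exponent $(d-2)/2$ (Theorem 2).
- For frictionless $Q_\infty$ in dimension $d\ge3$, a scheme with additive error and exponent $2(d-1)/(d+2)<2$, up to logarithmic factors (Theorem 3).
- Lower bounds under the Exponential Time Hypothesis (ETH) that match Theorems 1 and 2 except for the factor $\log(1/\varepsilon)$ in the exponent (Theorem 4). They concern arbitrary polytopes or vectors in $\mathbb R^d$, which need not come from a physical object.

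## 2 Related Work

Kirkpatrick et al. [11] introduced the selection problem for $Q_1$ and gave an algorithm in two dimensions. Teichmann and Mishra [20] compete with the best $k$-finger grasp using $O(k\log k)$ fingers. Agarwal et al. [2] obtain a similar guarantee for regret minimizing sets. Closely related polytope problems are NP-hard in three dimensions [6]. For general submodular objectives, relaxing the cardinality is unavoidable unless P = NP [13], so removing $\alpha$ requires geometry.

Standard techniques give the following baselines with exactly $k$ contacts. For $Q_1$, a near-optimal grasp needs only $O(\varepsilon^{-(d-1)/2})$ contacts, so it suffices to examine $N^{O(\varepsilon^{-(d-1)/2})}$ sets. For well-conditioned frictionless instances, grid rounding as in [1] replaces $N$ by a power of $1/\varepsilon$. We regard this as folklore, and Theorem 2 improves its exponent. Kisfaludi-Bak et al. [12] use such an enumeration, after an affine normalization, for minimum intersecting polytopes, and also prove a lower bound for that problem.

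For $Q_\infty$, multi-objective schemes [16, 8] can be applied to the sampled directions of [18]. The degree of the resulting polynomial grows with both $1/\varepsilon$ and the condition number. In Theorem 1 it depends only on $d$.

We borrow several tools. These are the trimming of dynamic programs [9, 16], Arora's dissection with portals [3], polytope approximation [5], and zonotope approximation [15, 19]. The lower bounds use variable grouping as in [17], grid embeddings [4], and the encoding of values by slightly displaced balls [14].

## 3 Background: Quality Metrics and Input Models

Candidate $i$ produces a compact convex set of wrenches $W_i\subset\mathbb R^d$ containing $0$. A frictionless contact is a segment $W_i=[0,w_i]$, given by $w_i$. For a set $S$ of candidates, let

$$Z_1(S)=\operatorname{conv}\Big(\{0\}\cup\bigcup_{i\in S}W_i\Big),\qquad Z_\infty(S)=\sum_{i\in S}W_i .$$

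We write $Z(S)$ for either set. Let $B$ be the unit ball, let $\square=[-1,1]^d$, and let $h_C(u)=\max_{x\in C}u\cdot x$. As in [18], the quality is

$$Q(S)=\max\{r: rB\subseteq Z(S)\}=\min_{\|u\|=1}h_{Z(S)}(u).$$

Let $1\le k\le N$, let $S^*$ maximize $Q$ subject to $|S|\le k$, and put $\mathrm{OPT}=Q(S^*)$. Quality is monotone, so a smaller selection can always be padded to size $k$.

Suppose every $W_i$ lies in $RB$. Put $\rho=R$ for $Q_1$ and $\rho=kR$ for $Q_\infty$, so that $Z(S^*)\subseteq\rho B$. We consider two input models.

- **Polyhedral model.** Each $W_i$ is a polytope given by its rational vertices. The input length is $L$, and we count bit operations.
- **Support model.** Each $h_{W_i}$ can be evaluated at unit cost. We are given $R$ and a *condition number* $\kappa$ with $\mathrm{OPT}\ge\rho/\kappa>0$. We count arithmetic operations.

The support model includes exact Coulomb friction. Implied constants depend only on $d$. We take a rational $\varepsilon\in(0,1/2)$ and put $\eta=\varepsilon/10$.

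We use the following theorem of Bronshtein and Ivanov [5]. If $G\subset\mathbb R^m$ is compact and convex with diameter $O(s)$, and $0<\delta\le s$, then there is $G'\subseteq G$ with

$$|G'|=O\big((s/\delta)^{(m-1)/2}\big),\qquad G\subseteq\operatorname{conv}G'+\delta B. \tag{1}$$

To place the approximating vertices inside $G$, project them onto $G$.

## 4 Finite Certificates for the Quality Metrics

We certify quality by checking that $Z(S)$ contains a few target wrenches. The difficulty is that a small target may be a sum of huge contact wrenches that almost cancel, as when two fingers squeeze. Rounding those wrenches could destroy the grasp. However, cancellation is bounded when measured against the symmetric body $Z\cap-Z$.

**Proposition 1.** *Let $Z$ be convex with $0\in Z$, and let $K=Z\cap-Z$. If $y=\sum_i x_i\in K$ and every subsum lies in $Z$, then every subsum lies in $2K$.*

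*Proof.* A subsum $x$ lies in $Z\subseteq2Z$. Also $-x=(y-x)+(-y)\in2Z$. ∎

All subsums lie in $Z_\infty(S)$ when $x_i\in W_i$. They lie in $Z_1(S)$ when $x_i\in\lambda_iW_i$ with $\lambda_i\ge0$ and $\sum\lambda_i\le1$.

From now on, $K=Z(S^*)\cap-Z(S^*)$ and $\Lambda=4d$. An invertible matrix $A$ is a *frame* if

$$A\square\subseteq K\subseteq\Lambda A\square .$$

**Proposition 2.** *If $\mathrm{OPT}>0$, a list of invertible matrices containing a frame can be computed in time $L^{O(1)}$ in the polyhedral model and $O(\kappa^{O(1)})$ in the support model.*

*Proof.* See appendix.

Fix a set $U\subset B$ of $O(\eta^{-(d-1)/2})$ rational points with $\operatorname{conv}U\supseteq(1-\eta)B$. A $\sqrt\eta$-net of the sphere suffices.

A *guess* is a pair $(A,r)$, where $A$ is on the list and $r$ is a trial radius. For each guess we apply $A^{-1}$ to all the $W_i$ and work in the new coordinates, although $Q$ still denotes the original quality. The *targets* are

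$$Y=rA^{-1}U\ \cup\ \{-1,1\}^d .$$

The guess is *good* if $A$ is a frame and $\mathrm{OPT}/(1+\eta)\le r\le\mathrm{OPT}$. In that case $Y\subseteq K\subseteq\Lambda\square$.

We let $r$ run through a geometric sequence of ratio $1+\eta$. In the support model the sequence covers $[\rho/\kappa,\rho]$. In the polyhedral model it covers $[2^{-L^{O(1)}},2^{L^{O(1)}}]$, which suffices because some frame has polynomial bit length. Thus there are $(\kappa/\varepsilon)^{O(1)}$ or $(L/\varepsilon)^{O(1)}$ guesses, and one is good whenever $\mathrm{OPT}>0$.

The cube vertices in $Y$ turn additive error into relative error.

**Proposition 3.** *For any guess and any $a>\eta$, if $aY\subseteq Z(S)+\eta\square$, then $(a-\eta)\operatorname{conv}Y\subseteq Z(S)$. Hence $Q(S)\ge(a-\eta)(1-\eta)r$.*

*Proof.* Since $h_\square\le h_Y$, we have $ah_Y\le h_{Z(S)}+\eta h_Y$. ∎

In particular, because $0\in Z(S)$, taking $a=1-\eta$ gives

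$$Y\subseteq(1+\eta)Z(S)+\eta\square\quad\Longrightarrow\quad(1-2\eta)\operatorname{conv}Y\subseteq Z(S). \tag{2}$$

The algorithms for Theorems 1 and 2 try every guess and return the successful selection with the largest $r$. If none succeeds, then $\mathrm{OPT}=0$ and any selection will do.

## 5 Quality Function Optimization as a Vector Sum Problem

**Theorem 1.** *Fix $d\ge2$. For either metric, one can select $k$ contacts with quality at least $(1-\varepsilon)\mathrm{OPT}$ in time*

$$L^{O(1)}\,2^{O(\varepsilon^{-(d-1)/2}\log(1/\varepsilon))}$$

*in the polyhedral model, and in time*

$$Nk\,\kappa^{O(1)}\,2^{O(\varepsilon^{-(d-1)/2}\log(1/\varepsilon))}$$

*in the support model.*

The rest of this section is the proof.

### Reduction to polytopes

In the support model, take a $\delta$-net of the sphere with $\delta=\eta/(3\kappa)$. Replace $W_i$ by the polytope defined by $u\cdot x\le h_{W_i}(u)$ for $u$ in the net. This polytope has $(\kappa/\varepsilon)^{O(1)}$ vertices, contains $W_i$, and lies in $2RB$. Comparing with the nearest net direction shows that its support function exceeds $h_{W_i}$ by at most $3R\delta$ on the sphere.

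The quality of a set of at most $k$ contacts therefore increases by at most $3\rho\delta\le\eta\,\mathrm{OPT}$. We double $R$ and $\kappa$, and form the guesses for this new instance.

### A single vector equation

Fix a guess. For $Q_\infty$, put $C_i=W_i$ and $t_y=y$. For $Q_1$, put

$$C_i=\{(\lambda w,\lambda):w\in W_i,\ 0\le\lambda\le1\},\qquad t_y=(y,1).$$

Let $P_i=\prod_{y\in Y}C_i$ and $t=(t_y)_{y\in Y}$. These live in $\mathbb R^D$ with $D=O(\varepsilon^{-(d-1)/2})$. For either metric, the hypothesis of (2) holds if

$$\Big\|\sum_{i\in S}x_i-t\Big\|_\infty\le\eta\quad\text{for some }x_i\in P_i. \tag{3}$$

Write $x^+$ and $x^-$ for the coordinatewise positive and negative parts of $x$. Vector inequalities below are coordinatewise. For a good guess there are $x_i^*\in P_i$ with

$$\sum_{i\in S^*}x_i^*=t,\qquad\sum_{i\in S^*}(x_i^*)^\pm\le2\Lambda. \tag{4}$$

The equation holds because $Y\subseteq Z(S^*)$. For a wrench coordinate, the inequality is Proposition 1 applied to the terms of one sign. For a $\lambda$ coordinate, the terms are nonnegative and sum to $1$.

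### The dynamic program

Put

$$\gamma=\frac{\eta}{4k},\qquad\theta_\ell=\frac{\eta}{32\Lambda(\ell+1)^2},\qquad G_\ell=\{0\}\cup\big(\{\gamma(1+\theta_\ell)^j:j=0,1,\dots\}\cap[0,2\Lambda]\big).$$

A *signature* at height $\ell$ is a pair $(p,q)\in G_\ell^D\times G_\ell^D$. Place the candidates at the leaves of a complete binary tree, padding with empty leaves. Each node has a table that stores, for each signature, the smallest selection found for it.

**Algorithm 1: SelectContacts, for one guess**

1. At every leaf, store the signature $(0,0)$ with the empty selection.
2. At leaf $i$, offer the selection $\{i\}$ for each $(p,q)$ such that some $x\in P_i$ satisfies
$$p\le x^+\le(1+\theta_0)p+\gamma,\qquad q\le x^-\le(1+\theta_0)q+\gamma.$$
3. At a node of height $\ell\ge1$, add each pair of signatures from its two children. Discard sums with a coordinate above $2\Lambda$. Round the others down to $G_\ell$, and offer the union of the two selections.
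4. At the root, accept an entry $(p,q,S)$ with $|S|\le k$ and $\|p-q-t\|_\infty\le\eta/2$.

Every coordinate rounded in step 3 is zero or at least $\gamma$, so it loses a factor of at most $1+\theta_\ell$. By induction, each entry at height $\ell$ has witnesses $x_i\in P_i$ with

$$p\le\sum_{i\in S}x_i^+\le e^{\theta_0+\dots+\theta_\ell}\,p+|S|\gamma, \tag{5}$$

and likewise for $q$ and the $x_i^-$. We have $e^{\sum\theta_\ell}-1\le\eta/(8\Lambda)$ and $p,q\le2\Lambda$. So when $|S|\le k$, all coordinates of $\sum x_i^+-p$ and $\sum x_i^--q$ lie in $[0,\eta/2]$. Thus

$$\Big\|\sum_{i\in S}x_i-(p-q)\Big\|_\infty\le\eta/2, \tag{6}$$

and every accepted selection satisfies (3).

Now suppose the guess is good. Round the vectors $(x_i^*)^\pm$ down to $G_0$, use zero at the other leaves, and combine these signatures up the tree. By (4), none is discarded. By induction, each table holds the resulting signature, with a selection no larger than the part of $S^*$ below that node. Estimates (5) and (6) also hold for the witnesses $x_i^*$, so the root entry is accepted.

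By (2), and allowing for the reduction to polytopes, the returned quality is at least

$$\Big(\frac{(1-2\eta)(1-\eta)}{1+\eta}-\eta\Big)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}.$$

### Running time

The conditions in step 2 define a box. Testing them amounts to $|Y|$ tests of whether a box meets the polytope $C_i$, in fixed dimension. Selections are stored by back pointers.

There are $O(N2^{-\ell})$ nodes at height $\ell$, and $|G_\ell|=O((\ell+1)^2\varepsilon^{-1}\log(k/\varepsilon))$. The number of tests and table operations is therefore at most

$$N\sum_{\ell\ge0}2^{-\ell}\Big(O\big((\ell+1)^2\varepsilon^{-1}\log(k/\varepsilon)\big)\Big)^{O(D)}\le Nk\,(D/\varepsilon)^{O(D)}.$$

Here we used $s^a\le(2a)^ae^{s/2}$, once with $s=\ell+1$ and once with $s=\log(k/\varepsilon)$. In the polyhedral model all numbers have $(L/\varepsilon)^{O(1)}$ bits. Multiplying by the cost of a test and the number of guesses proves Theorem 1. ∎

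## 6 Faster Algorithms for Frictionless Contacts

Suppose a hyperplane cuts a convex hull. The points on one side affect the other side only through the cross-section. That section has dimension at most $d-1$, so it can be described with fewer points than the whole hull.

**Theorem 2.** *Fix $d\ge3$. For frictionless contacts and the metric $Q_1$, one can select $k$ contacts with quality at least $(1-\varepsilon)\mathrm{OPT}$ in time*

$$2^{O(\varepsilon^{-(d-2)/2}\log(1/\varepsilon))}$$

*multiplied by $L^{O(1)}$ in the polyhedral model, or by $N\kappa^{O(1)}$ in the support model.*

*Proof.* Fix a guess, and reject it unless $Y\subseteq\Lambda\square$.

**Reducing the candidates.** Map each $w_i$ to $\hat w_i=(w_i,1)/\max(1,\|w_i\|_\infty)\in[-1,1]^{d+1}$. Divide this cube into cells of side at most $\eta/(2\Lambda(d+1))$, and keep one candidate from each occupied cell. The kept wrenches form a set $P$ of size $\varepsilon^{-O(1)}$.

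Suppose the guess is good, and let $S'\subseteq P$ consist of the representatives of $S^*$. By Carathéodory's theorem, each $y\in Y$ is a sum $\sum\lambda_iw_i$ of at most $d+1$ terms from $S^*$, with $\lambda_i\ge0$ and $\sum\lambda_i\le1$. Proposition 1 gives

$$\mu_i:=\lambda_i\max(1,\|w_i\|_\infty)\le2\Lambda .$$

Passing to representatives therefore changes $\sum\mu_i\hat w_i=(y,\sum\lambda_i)$ by at most $\eta$ in each coordinate. Hence $y\in(1+\eta)Z(S')+\eta\square$. By (2),

$$Y':=(1-2\eta)Y\subseteq Z(S').$$

**The dissection.** Bisect $\Lambda\square$ recursively into closed boxes, cycling through the coordinate axes. Boxes of depth $\ell$ have sides at most $s_\ell=2\Lambda\,2^{-\lfloor\ell/d\rfloor}$. Stop at the first depth with $s_\ell\le\eta$.

Distribute $Y'$ and $P\cap\Lambda\square$ down the tree, giving a point on a cut to just one child. Box $X$ receives sets $Y_X$ and $P_X$. Put

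$$\delta_\ell=c\eta\sqrt{s_\ell},\qquad e_\ell=\delta_0+\sum_{j<\ell}\delta_j,\qquad b_\ell=\big\lceil C(s_\ell/\delta_\ell)^{(d-2)/2}\big\rceil .$$

Choose the constant $c$ so that $e_\ell\le\eta$ and $\delta_\ell\le s_\ell$ at every depth. Choose $C$ so that $b_\ell$ is at least $d+1$ times the bound in (1) for $m=d-1$. Since $d\ge3$, the $b_\ell$ decay geometrically, and

$$\sum_\ell b_\ell=O(\varepsilon^{-(d-2)/2}). \tag{7}$$

In the following procedure, $T$ consists of the origin and the contacts already chosen.

**Algorithm 2: Solve$(X,T)$, for a box $X$ of depth $\ell$**

1. If $X$ is a leaf, return a smallest $F\subseteq P_X\setminus T$ with $|F|\le1$ and $Y_X\subseteq\operatorname{conv}(T\cup F)+\eta\square$. Fail if there is none.
2. Otherwise let $X^-$ and $X^+$ be the children. For every $F\subseteq P_X\setminus T$ with $|F|\le b_\ell$, form
$$F\ \cup\ \mathrm{Solve}(X^-,T\cup F)\ \cup\ \mathrm{Solve}(X^+,T\cup F).$$
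Return the smallest union for which neither call fails. Fail if there is none.

For every $F_0\subseteq P$ with $|F_0|\le2db_0$, we form $S=F_0\cup\mathrm{Solve}(\Lambda\square,F_0\cup\{0\})$, and accept if $|S|\le k$. An accepted set satisfies $Y'\subseteq Z(S)+\eta\square$, so $Q(S)\ge(1-3\eta)(1-\eta)r$ by Proposition 3.

The depth is $O(\log(1/\varepsilon))$. By (7), the search takes time $\varepsilon^{-O(1)}(|P|+1)^{O(\varepsilon^{-(d-2)/2})}$. It remains to show that a good guess is accepted.

**The invariant.** Put $S_X=S'\cap P_X$. We claim that if

$$Y_X\subseteq E:=\operatorname{conv}\big((T+e_\ell\square)\cup S_X\big), \tag{8}$$

then Solve$(X,T)$ returns at most $|S_X\setminus T|$ points.

At a leaf, $F=\emptyset$ works if $S_X\subseteq T$. Otherwise any one point of $S_X\setminus T$ works, since the sides of $X$ are at most $\eta$.

At an internal box, let $H$ be the cutting hyperplane. Apply (1) within $H$ to $G=E\cap X\cap H$, with error $\delta_\ell$. Write each point of $G'$ as a convex combination of at most $d+1$ points of $(T+e_\ell\square)\cup S_X$. Let $F$ consist of the points of $S_X\setminus T$ that are used. Then $|F|\le b_\ell$ and

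$$G\subseteq\operatorname{conv}(T\cup F)+e_{\ell+1}\square. \tag{9}$$

We check (8) for $(X^-,T\cup F)$; the other child is symmetric. If $S_{X^+}$ is empty, this is immediate. Otherwise each $y\in Y_{X^-}$ lies on a segment $[p,q]$ with

$$p\in\operatorname{conv}S_{X^+}\subseteq X^+,\qquad q\in\operatorname{conv}\big((T+e_\ell\square)\cup S_{X^-}\big).$$

Since $y\in X^-$, the segment $[y,p]$ meets $H$ at a point $g\in G$, and $y\in[g,q]$. By (9), both $g$ and $q$ lie in the hull required by (8) for the child. Hence so does $y$.

By induction, the returned size is at most

$$|F|+|S_{X^-}\setminus(T\cup F)|+|S_{X^+}\setminus(T\cup F)|=|S_X\setminus T|,$$

which proves the claim.

Finally, apply (1) and Carathéodory's theorem to the intersection of $Z(S')$ with each facet of $\Lambda\square$. This gives $F_0\subseteq S'$ of size at most $2db_0$ such that $\operatorname{conv}(F_0\cup\{0\})+\delta_0\square$ contains all these intersections. Every vertex of $Z(S')\cap\Lambda\square$ lies on such a facet or belongs to $S'\cup\{0\}$. So (8) holds at the root, and the resulting selection has size at most $|S'|\le k$. ∎

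For frictionless $Q_\infty$, the case tested experimentally in [18], an additive guarantee can be obtained with an exponent below $2$ in every dimension.

**Theorem 3.** *Fix $d\ge3$ and let $\omega=2(d-1)/(d+2)$. For frictionless contacts with $\|w_i\|\le R$, one can select $k$ contacts with $Q_\infty\ge\mathrm{OPT}-\varepsilon kR$ using $N\,2^{O(\varepsilon^{-\omega}\log^3(1/\varepsilon))}$ arithmetic operations.*

*Proof.* See appendix.

## 7 Optimality of the Exponents

SATURATE is polynomial in the sampling resolution, whereas our algorithms are exponential in a power of $1/\varepsilon$. Under ETH, this cannot be avoided in Theorems 1 and 2.

**Theorem 4.** *Assume ETH, and consider algorithms in the polyhedral model that select at most $k$ contacts with quality at least $(1-\varepsilon)\mathrm{OPT}$.*

*(a) For fixed $d\ge2$ and either metric, none runs in time $L^{O(1)}2^{o(\varepsilon^{-(d-1)/2})}$.*

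*(b) For fixed $d\ge3$ and frictionless $Q_1$, none runs in time $L^{O(1)}2^{o(\varepsilon^{-(d-2)/2})}$.*

*Both statements hold even if $\rho/\mathrm{OPT}$ is bounded by a constant depending only on $d$.*

*Proof.* See appendix.

The table lists the power of $1/\varepsilon$ in the exponent, ignoring logarithms.

| Problem | Error | Planar objects ($d=3$) | Spatial objects ($d=6$) | Optimal under ETH |
|---|---|---|---|---|
| Either metric, general convex contacts | relative | $1$ | $5/2$ | yes |
| Frictionless $Q_1$ | relative | $1/2$ | $2$ | yes |
| Frictionless $Q_\infty$ | additive | $4/5$ | $5/4$ | not proved |

## 8 Conclusions

In fixed dimension, near-optimal grasp quality requires no extra contacts. Two geometric facts make this possible. Cancellation among contact wrenches is bounded relative to the symmetric part of the wrench set, and a convex hull can be assembled from approximations of its cross-sections.

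The algorithms have large constants, and we have not implemented them. The best exponent remains open for frictionless $Q_\infty$ and for specific models such as Coulomb friction.

## Appendix

### Proof of Proposition 2

Let $K'$ be a symmetric convex body, and let $M$ maximize $|\det M|$ among matrices with columns in $K'$. Convexity and Cramer's rule give the classical Auerbach inclusions

$$d^{-1}M\square\subseteq K'\subseteq M\square. \tag{10}$$

If $K'$ is a polytope, the columns can be taken to be vertices.

We first list matrices, one of which satisfies $A_0\square\subseteq K\subseteq\Gamma A_0\square$. In the support model, take $A_0=\rho I/(d\kappa)$ and $\Gamma=d\kappa$.

In the polyhedral model, let $K'=Z_1(S^*)\cap-Z_1(S^*)$. For either metric, $K'\subseteq K\subseteq kK'$. A vertex of $K'$ is the only common point of the affine hulls of its minimal faces in $Z_1(S^*)$ and $-Z_1(S^*)$. It is therefore determined by two sets of at most $d+1$ input vertices. We can thus list $L^{O(1)}$ matrices including the matrix $M$ for $K'$. Take $A_0=M/d$ and $\Gamma=dk$.

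For the correct $A_0$, change coordinates so that $\square\subseteq K\subseteq\Gamma\square$, and let $M$ satisfy (10) for $K$. Round the entries of $M/(2d)$ toward zero to multiples of $1/(4d^2)$, obtaining $A=M/(2d)+\Delta$. Then $\Delta\square\subseteq K/(4d)$, so

$$A\square\subseteq\tfrac12K+\tfrac1{4d}K\subseteq K,\qquad\tfrac1{2d}K\subseteq A\square+\tfrac1{4d}K.$$

Subtracting support functions gives $K\subseteq4d\,A\square$. It suffices to list the invertible products $A_0A$, where the entries of $A$ are multiples of $1/(4d^2)$ of size at most $\Gamma$. There are $O(\Gamma^{d^2})$ for each $A_0$. ∎

### Proof of Theorem 3

We use Siegel's sharpening [19, Theorem 1] of a theorem of Matoušek [15]. For every probability measure $\nu$ on the unit sphere of $\mathbb R^d$ and every $m\ge1$, there is a probability measure $\nu'$ on at most $m$ points with

$$\sup_{\|u\|=1}\Big|\int|u\cdot v|\,d(\nu-\nu')(v)\Big|=O(m^{-1/\omega}). \tag{11}$$

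Scale so that $R=1$. Move each $w_i$ by at most $\eta$ to a grid point in $B$, leaving $n=O(\eta^{-d})$ types. This changes the quality of a set of at most $k$ contacts by at most $\eta k$.

Allow only selections that use each type a multiple of $g=\max(1,\lfloor\eta k/n\rfloor)$ times, within its available multiplicity. This loses at most $n(g-1)\le\eta k$, and leaves $O(n/\eta)$ possible sizes.

The *profile* of $S$ is the vector of values of $h_{Z_\infty(S)}$ on an $\eta$-net of the sphere. Profiles add under disjoint unions. The smallest coordinate of a profile is within $\eta k$ of the quality.

Put the types at the leaves of a binary tree of height $h=\Theta(\log(1/\eta))$, and let $\theta=\eta/h$. A leaf stores one selection for each allowed multiplicity. An internal node forms all unions of selections from its children. For each size $c\le k$, it keeps a maximal subfamily whose profiles are pairwise more than $\theta c$ apart in the maximum norm.

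By induction, every allowed selection of size $c$ below a node of height $\ell$ has a stored counterpart of the same size, with profile within $\ell\theta c$. At the root, choose the selection whose smallest profile coordinate is largest. The total loss is at most $5\eta k$.

It remains to bound the stored families. For $|S|=c>0$,

$$\frac{h_{Z_\infty(S)}(u)}c=u\cdot b+\frac1{2c}\sum_{i\in S}|u\cdot w_i|,\qquad b=\frac1{2c}\sum_{i\in S}w_i .$$

By (11), this is within $\theta/4$ of $u\cdot b+\sum_{j\le m}|u\cdot v_j|$, where $v_j\in B$ and $m=O(\theta^{-\omega})$. Round $b$ and the $v_j$ to a grid, moving each by at most $\theta/(4m+4)$. Every normalized profile is then within $\theta/2$ of one of $(m/\theta)^{O(m)}$ fixed functions.

Two stored selections of the same size cannot share such a function. Each family therefore has size $2^{O(\theta^{-\omega}\log(1/\theta))}$. Since $\omega<2$, the running time follows. ∎

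### Proof of Theorem 4(a)

By the sparsification lemma [10], ETH gives $c>0$ such that 3-SAT with $M$ clauses cannot be solved in time $O(2^{cM})$. Suppose an algorithm runs in time $L^C2^{o(\varepsilon^{-(d-1)/2})}$, and fix an integer $k>3C/c$.

Split the at most $3M$ variables into $k$ groups of nearly equal size. There is one candidate for each assignment to one group. The *elements* are the clauses and the $k$ groups. A candidate covers its own group and the clauses it satisfies. The formula is satisfiable exactly when $k$ candidates cover all elements.

Assign rational unit vectors $u_a$ to the elements, at pairwise angles at least $4\delta$, where $\delta=\Theta(M^{-1/(d-1)})$ and $\cos\delta$ is rational. Let $V$ be a rational net of the sphere with angular covering radius $\sigma=\delta/(20k)$ and polynomial size. Let $W_i$ be the convex hull of $0$ and those $v\in V$ that make an angle of at least $\delta$ with $u_a$ for every element $a$ that $i$ does not cover.

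Every unit vector $u$ is within angle $\delta+2\sigma$ of a net point that belongs to all the $W_i$. To find it, move $u$ to angle $\delta+\sigma$ from the nearest $u_a$ if it is closer than that, and take the nearest net point. So $h_{W_i}\ge\cos(\delta+2\sigma)$ on the sphere. In particular, $\rho/\mathrm{OPT}\le2$ for large $M$.

Each net point is within angle $\delta$ of at most one $u_a$. So if $S$ is a cover of size $k$, each net point lies in some selected $W_i$, and

$$Q_1(S)\ge\cos\sigma,\qquad Q_\infty(S)\ge\cos\sigma+(k-1)\cos(\delta+2\sigma).$$

If $|S|\le k$ and $S$ misses an element $a$, the direction $u_a$ gives

$$Q_1(S)\le\cos\delta,\qquad Q_\infty(S)\le k\cos\delta .$$

For small $\delta$ we have $\cos\sigma-\cos\delta\ge0.4\delta^2$. Also $\cos\delta-\cos(\delta+2\sigma)\le2\sigma(\delta+2\sigma)\le0.11\delta^2/k$. Both gaps are therefore at least $\delta^2/4$, while $\mathrm{OPT}\le k$.

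With $\varepsilon=\Theta(\delta^2/k)$ at most $\delta^2/(5k)$, the algorithm returns a cover whenever one exists. Since $L=2^{3M/k}M^{O(1)}$, this decides satisfiability in time $2^{3CM/k+o(M)}$, a contradiction. ∎

### Proof of Theorem 4(b)

Let $m=d-1$. We use the following result of de Berg et al. [4]. Consider a CNF formula whose incidence graph has maximum degree three and is supplied with a subdivision $\mathcal G$ that is a subgraph of the grid $\{1,\dots,n\}^m$. Under ETH, its satisfiability cannot be decided in time $2^{o(n^{m-1})}$.

For $m=2$ this is their lower bound for Grid Embedded SAT. For $m\ge3$ it follows from their bound for $(3,3)$-SAT and their constructive embedding of a graph with $M$ edges as a minor of a grid of side $O(M^{1/(m-1)})$. A minor of maximum degree three yields a subdivision. By doubling coordinates and subdividing edges, we may assume $\mathcal G$ is an induced subgraph of $\mathbb Z^m$.

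Give each vertex of $\mathcal G$ a list of *options*, each a set of incident edges:

- A variable takes the edges of its positive occurrences, or those of its negative occurrences.
- A subdivision vertex takes one of its two edges.
- A clause takes all but one of its edges.

The formula is satisfiable exactly when one option per vertex can be chosen so that every edge is taken. Indeed, the edge omitted by a clause forces the choices along its path, up to a true literal. Conversely, each clause can omit the path to one of its true literals.

We now encode this by covering $\mathbb R^m$ with closed balls and halfspaces. Put $g=1/10$, $t=g/m$ and $\sigma=t/10$. Let $\beta$ be a sufficiently small rational square depending only on $m$, and put $\tau=\beta^{3/2}$. Thus $\beta^2\ll\tau\ll\beta$. Until the final lifting step, implied constants do not depend on $\beta$.

**Option balls.** Vertex $v$ has the *site* $2v$, and edge $vv'$ has the *hole* $v+v'$. The unit balls about the sites are disjoint except for tangencies at the holes.

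The at most three unit vectors $\xi$ from a site to its holes are affinely independent. For each option we can therefore choose rational $c\in\mathbb R^m$ and $b\in\mathbb R$, of size $O(1)$, with $c\cdot\xi+b=3$ on taken edges and $c\cdot\xi+b=-1$ on the other edges. The option's ball has center $2v+\tau c$ and radius $1+\tau b$. It lies between the balls of radii $1\pm C_0\tau$ about the site, for a constant $C_0\ge1$.

Near a hole $p=2v+\xi$, write $x=p+s\xi+z$ with $z\perp\xi$. For $|s|\le t$ and $\|z\|_\infty\le2\beta$, the signed distance from $x$ to the option ball is

$$s-\tau(c\cdot\xi+b)+O(\beta^2). \tag{12}$$

In particular, an option that does not take the edge misses $p$ by at least $\tau/2$.

**Guards.** At each hole $p$, add balls of radius $g-\beta$ centered at $p\pm g\mathbf e_j$, for every coordinate vector $\mathbf e_j\perp\xi$. Suppose options are chosen at both ends of the edge, and the one at $v$ takes it. We claim that these two balls and the guards cover $p+[-t,t]^m$. Put $\zeta=\|z\|_\infty$.

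- If $\zeta\le2\beta$, then by (12) the ball at $v$ covers $s\le2\tau$. The other ball covers $s\ge2\tau$.
- If $\zeta>2\beta$ and $|s|\le\zeta$, the squared distance to some guard center is at most $g^2-2g\zeta+m\zeta^2\le g^2-g\zeta<(g-\beta)^2$.
- If $|s|>\zeta>2\beta$, the squared distance to the nearer site is at most $1-2|s|+ms^2\le1-|s|<(1-\beta)^2$. Every option at that site covers the point.

**Fillers.** Choose an integer $H=\Theta(n)$ with all sites in $[-H+3,H-3]^m$, and add the $2m$ halfspaces $\pm x_j\ge H+\tau$. Let $\Omega$ consist of the points of $\tau\mathbb Z^m\cap[-H,H]^m$ that are at distance at least $1+2C_0\tau$ from every site and at maximum-norm distance at least $t/2$ from every hole.

Partition space into cubes of diameter at most $\sigma$. Color them with $J=O(1)$ colors so that distinct cubes of the same color are more than $1$ apart. Put $\beta_j=4^{-j}\beta$. In phase $j=1,\dots,J$, process each cube of color $j$ that meets $\Omega$:

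- If some point of $\Omega$ in the cube is farther than $\beta_j$ from all current guards and fillers, add a *filler* ball of radius $\sigma$ centered there.
- Otherwise, enlarge by $\beta_j$ all guards and fillers within distance $\beta_j$ of the cube.

Either action covers the points of $\Omega$ in that cube. At the end, enlarge all guards and fillers by $\beta_{J+1}$. They now cover the $\beta_{J+1}$-neighborhood of $\Omega$.

Each ball is enlarged at most once per phase. Its total growth is less than $\beta/3$, and its growth after phase $j$ is less than $\beta_j/3$.

Consider a filler center created in phase $j$. Balls created or enlarged for other cubes in that phase are far from it. So it stays at distance at least $2\beta_j/3$ from every earlier guard and filler. A filler created in a later phase $j'$ has its center more than $\sigma+\beta_{j'}$ away, and final radius less than $\sigma+\beta_{j'}/3$. Hence each filler center is at distance at least $2\beta_J/3$ from every guard and every other filler.

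**Satisfying choices give covers.** Choose options that take every edge, together with all guards, fillers and halfspaces. Consider a point outside the halfspaces, outside the cubes $p+[-t,t]^m$, and farther than $1-C_0\tau$ from every site. All other points are already known to be covered.

This point is within $O(\tau)$ of $\Omega$. If it is within $O(\tau)$ of a site's unit ball, push it radially outward by $O(\tau)$. Away from the holes, the other unit balls are a positive constant distance away. Then round to the lattice inside $[-H,H]^m$. Since $\tau\ll\beta_{J+1}$, the point is covered. Thus the chosen sets cover $\mathbb R^m$.

**Test points.** The option balls of one site form a *group*. Each guard, filler and halfspace forms a group by itself. Let $k$ be the number of groups.

Give each group a test point: the site, the center of the guard or filler, or the point $\pm(H+1)\mathbf e_j$ for a halfspace. There is a constant $c_0>0$, depending only on $m$ and $\beta$, with two properties:

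1. A test point is at distance at least $c_0$ from every set outside its group.
2. A hole is at distance at least $c_0$ from every set other than the option balls that take its edge.

For filler centers, property 1 follows from the bound above and the definition of $\Omega$. A guard center is at least $\sqrt{1+g^2}$ from every site, $\sqrt2g$ from other guard centers, and $g-\beta$ from filler centers. A site is at least $1$ from all guard and filler centers, and at least $2$ from other sites. The cases involving halfspaces are immediate.

For property 2, guards miss a hole by at least $2\beta/3$, and fillers miss it by at least $t/2-2\sigma$. Equation (12) handles the options at the two incident sites. All remaining sets are far away.

**Lifting to wrenches.** Scale the construction by $1/H$, and let

$$u(x)=\frac{(2x,\ \|x\|^2-1)}{1+\|x\|^2}$$

be the inverse stereographic projection onto the unit sphere of $\mathbb R^d$. To a ball with center $c$ and radius $b$, assign

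$$w=\frac{(2c,\ \|c\|^2-b^2-1)}{1+\|c\|^2-b^2},\quad\text{so that}\quad w\cdot u(x)-1=\frac{2(b^2-\|x-c\|^2)}{(1+\|c\|^2-b^2)(1+\|x\|^2)}.$$

To a halfspace $\xi\cdot x\ge a$, assign

$$w=(\xi/a,\,1),\quad\text{so that}\quad w\cdot u(x)-1=\frac{2(\xi\cdot x/a-1)}{1+\|x\|^2}.$$

Here $b=O(1/n)$, $\|c\|=O(1)$ and $1\le a\le2$. So the wrenches have norm $O(1)$. They are rational and computable in time polynomial in $n$.

We have $w\cdot u(x)\ge1$ exactly when $x$ lies in the corresponding set. The image of $u$ is dense in the sphere, so a satisfiable formula gives $\mathrm{OPT}\ge1$.

For any formula, a choice of one set per group leaves uncovered only points in the cubes around holes. At those points an incident option gives $w\cdot u(x)\ge1-O(n^{-2})$. Hence $\rho/\mathrm{OPT}=O(1)$ for large $n$.

Test points and holes have norm $O(1)$ after scaling. By the displayed identities, there is $\varepsilon=\Theta(n^{-2})$ such that a set at distance at least $c_0/H$ from one of these points $x$ has $w\cdot u(x)\le1-2\varepsilon$.

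Now take at most $k$ wrenches with quality at least $1-\varepsilon$. By property 1, they include exactly one from each group. By property 2, the chosen options take every edge. So for a satisfiable formula, the output of the approximation algorithm yields a satisfying assignment, which we can check directly.

Since $\varepsilon^{-(d-2)/2}=\Theta(n^{m-1})$ and $L=n^{O(1)}$, the assumed algorithm would decide satisfiability in time $2^{o(n^{m-1})}$. This contradicts ETH. ∎
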